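# A Sharp Lower Bound on the Number of Inner Functions in Composite Trust Region Models

Claude

*Autonomous unpublished manuscript*

**Key Words:** nonsmooth optimization, trust region methods, composite models, lower bounds

**Abbreviated Title:** Inner Functions in Trust Region Models

**Abstract**

The nonsmooth trust region methods unified by Dennis, Li and Tapia build their local models by linearizing $m$ inner functions inside one convex outer function. This paper asks how small $m$ can be made when the objective may be rewritten freely. The objectives are maxima of finitely many $C^{1,\alpha}$ functions of $n\ge2$ variables, $0<\alpha<1$, near a point at which the active gradients are distinct. If $m>1+(n-1)/\alpha$, every such objective has local models with $m$ continuously differentiable inner functions and error $O(|s|^{1+\alpha})$, whatever its number of pieces. If $m<1+(n-1)/\alpha$, then for each $\beta>0$ one $l_1$ fitting problem in this class has no such models with error $O(|s|^{1+\beta})$. The lower bound allows any finite convex outer function, any Lipschitz inner map, and arbitrary bounded matrices in place of its Jacobians. The case of equality is left open.

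## 1 Introduction

A trust region (TR) method for minimizing $f:R^n\to R$ takes its steps from a local model of $f(x+s)$. When $f$ is nonsmooth, the model has to reproduce the kinks of $f$ near $x$. Dennis, Li and Tapia (1995) proposed a common set of assumptions for such models and examined five nonsmooth methods in its light. All five use models of the form

$$M(x)(s)=f(x)+g^Ts+\tfrac12s^TBs+h(c(x)+As)-h(c(x)).\tag{1}$$

Here $h:R^m\to R$ is convex, $c:R^n\to R^m$ is the inner map, and $(g,B,A)$ holds derivative information. We call $m$ the *width* of the model. It counts the functions that are linearized inside $h$ at each iteration.

The assumptions of Dennis, Li and Tapia refer to $f$ and to the model, but not to the formula by which $f$ is given. One may therefore try to improve a method by rewriting its objective. Consider

$$f(x)=\max_{1\le i\le N}F_i(x),\tag{2}$$

a form that includes $l_1$ and $l_\infty$ fitting and the corresponding penalty functions. Linearizing the pieces gives width $N$. If the pieces have Lipschitz gradients, then $f$ is locally a convex function minus a quadratic, and width $n$ is enough for every $N$. Four of the five methods, however, were studied for data that are only continuously differentiable.

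This paper determines how far the width can be reduced when the gradients are Hölder continuous with exponent $\alpha\in(0,1)$. Let $n\ge 2$. Near a point where the active gradients are distinct, we establish three facts.

1. If $m<1+(n-1)/\alpha$ and $\beta>0$, some $l_1$ problem with finitely many residuals has no models (1) of width $m$ with Lipschitz $c$, bounded $(g,B,A)$ and error $O(|s|^{1+\beta})$.

2. If $m>1+(n-1)/\alpha$, every problem (2) has such models with error $O(|s|^{1+\alpha})$. This is the order obtained by linearizing all $N$ pieces.

3. If $c$ must be of class $C^{1,\gamma}$, $0<\gamma<\alpha$, both statements hold with the threshold $1+(n-1)(1-\gamma)/(\alpha-\gamma)$.

Thus, in the worst case, accepting a lower positive order of accuracy does not lower the threshold. The lower bound is the main result. In it, $h$ and $c$ may be chosen with full knowledge of the problem.

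In §2 we state the assumptions and prove the lemmas needed for the upper bound. In §3 we discuss earlier work and construct the $l_1$ problem. Both bounds are proved in §4, and §5 describes what remains open.

## 2 Assumptions

Notation is fixed in §2.1 and the assumptions in §2.2. In §2.3 we show that a smooth correction confines the nonconvexity of (2) to $n-1$ variables. In §2.4 we construct inner functions that compensate for it.

### 2.1 Notation and Terminology

The Euclidean norm is written $|\cdot|$. A function is of class $C^{1,\alpha}$ if its derivative is locally Hölder continuous with exponent $\alpha$. For a differentiable map $u$, put

$$R_u(x,y)=u(y)-u(x)-u'(x)(y-x).$$

The letter $C$ denotes positive constants that may change from line to line.

We use the following form of Whitney's extension theorem; see Stein (1970), Chapter VI, Theorem 4 and the estimates in its proof.

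**Theorem 2.1 (Whitney)** *Let $F$ be $C^{1,\alpha}$ on a convex neighborhood of a nonempty compact set $\Sigma\subset R^n$. There is a $C^{1,\alpha}$ function $\tilde F$ on $R^n$ that has the same values and gradients as $F$ on $\Sigma$, is smooth off $\Sigma$, and satisfies $|\nabla^2\tilde F(x)|\le C\,\mathrm{dist}(x,\Sigma)^{\alpha-1}$ on bounded subsets of $R^n\setminus\Sigma$.*

We also use an elementary estimate. If $\ell_j=q^j$ with $0<q<1$, and $0<a<1$, then splitting the sum at $\ell_j=\delta$ gives

$$\sum_{j\ge1}\ell_j^{a-1}\min(\delta,\ell_j)\le C\delta^a .\tag{3}$$

Consequently, if the $j$-th term of a series is bounded by $C\ell_j^a$ and has Lipschitz constant at most $C\ell_j^{a-1}$, the sum is bounded and Hölder continuous with exponent $a$.

### 2.2 Assumptions

Throughout, $n\ge2$ and $0<\alpha<1$. All statements are local. We place the point of interest at the origin and discard the pieces that are inactive there.

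**Assumption 2.1:** Near $0$, the objective has the form (2) with $C^{1,\alpha}$ pieces. The values $F_i(0)$ are equal and the gradients $\nabla F_i(0)$ are distinct.

**Assumption 2.2:** The function $h:R^m\to R$ in (1) is convex and does not depend on $x$. The map $c$ is Lipschitz near $0$.

**Assumption 2.3:** The parameters $(g,B,A)$ in (1) may depend on $x$ in any way, but they remain bounded near $0$.

**Assumption 2.4:** For all sufficiently small $x$ and $s$,

$$|f(x+s)-M(x)(s)|\le C|s|^{1+\beta}.$$

We say that $f$ *has models of width $m$ and order $\beta$* if Assumptions 2.2 through 2.4 can be met.

Assumption 2.1 requires no linear independence and does not limit $N$. Assumption 2.3 corresponds to the bounded parameter set of Dennis, Li and Tapia. Assumption 2.4 says that their relative model error $\theta$ is $O(|s|^\beta)$ uniformly in $x$, which is stronger than their pointwise requirement $\theta\to0$. Their convergence theorems are not used below.

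### 2.3 Confining the Nonconvexity to $n-1$ Variables

**Lemma 2.2** *Under Assumption 2.1, there are orthogonal coordinates $x=(\xi,t)\in R\times R^{n-1}$, a convex neighborhood $V$ of $0$, a $C^{1,\alpha}$ function $u$, a bounded map $v:V\to R^n$ and a constant $C_*$ such that*

$$(f+u)(x')-(f+u)(x)-v(x)^T(x'-x)\ge-C_*|t'-t|^{1+\alpha}\tag{4}$$

*for all $x=(\xi,t)$ and $x'=(\xi',t')$ in $V$.*

**Proof.** If $N=1$, take $u=-f$. Otherwise choose the $\xi$-axis so that the numbers $\partial_\xi F_i(0)$ are distinct. For each pair $l=\{i,j\}$, the implicit function theorem describes the set $F_i=F_j$ near $0$ as a $C^{1,\alpha}$ graph $\xi=\zeta_l(t)$. Let $\Sigma$ be the union of these graphs over a small closed ball, and let $\tilde F_i$ be given by Theorem 2.1.

Choose an open cylinder $V$ about $0$ that contains the graphs over its base. Take it so small that the $\xi$-derivatives of $F_i-F_j$ and $\tilde F_i-\tilde F_j$ keep their common sign at $0$. The two differences vanish on the same graph, so they have the same sign throughout $V$. Hence the same indices attain $f$ and $\tilde f=\max_i\tilde F_i$.

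The function $u_0=\tilde f-f$ therefore equals a single $\tilde F_i-F_i$ on each component of $V\setminus\Sigma$. Each $\tilde F_i-F_i$ vanishes on $\Sigma$ together with its gradient, so $u_0$ is differentiable with zero gradient on $\Sigma$. If a segment $[x,x']$ misses $\Sigma$, one index serves along all of it. If it meets $\Sigma$, both $|\nabla u_0(x)|$ and $|\nabla u_0(x')|$ are at most $C|x'-x|^\alpha$. Thus $u_0$ is $C^{1,\alpha}$.

Put $\Omega(a,b)=b^2(a+b)^{\alpha-1}$, with $\Omega(0,0)=0$, and let $D=\mathrm{dist}(x,\Sigma)$. If $i$ is active at $x$, then

$$\tilde f(x')-\tilde f(x)-\nabla\tilde F_i(x)^T(x'-x)\ge R_{\tilde F_i}(x,x')\ge-C\,\Omega(D,|x'-x|).\tag{5}$$

The last inequality follows from the Hessian bound when $|x'-x|\le D/2$, and from the Hölder bound otherwise.

Let $\sigma_l(x)=\xi-\zeta_l(t)$ and $\Omega_l=\Omega(|\sigma_l(x)|,|\sigma_l(x')-\sigma_l(x)|)$. For the graph that contains a point of $\Sigma$ nearest to $x$, we have $|\sigma_l(x)|\le CD$. Also $|x'-x|\le|\sigma_l(x')-\sigma_l(x)|+C|t'-t|$. The function $\Omega$ increases in $b$, and it satisfies $\Omega(a,2b)\le4\Omega(a,b)$ and $\Omega(a,b)\le b^{1+\alpha}$. It follows that

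$$\Omega(D,|x'-x|)\le C\sum_l\Omega_l+C|t'-t|^{1+\alpha}.\tag{6}$$

Let $\pi(a)=|a|^{1+\alpha}$. Its derivative is absolutely continuous, and $\pi''\ge\alpha(|a|+|b|)^{\alpha-1}$ almost everywhere between $a$ and $a+b$. Hence

$$R_{\pi\circ\sigma_l}(x,x')=R_\pi(\sigma_l(x),\sigma_l(x'))-\pi'(\sigma_l(x))R_{\zeta_l}(t,t')\ge\tfrac\alpha2\Omega_l-C|t'-t|^{1+\alpha}.$$

Together with (5) and (6), this proves (4) for $u=u_0+C'\sum_l\pi\circ\sigma_l$ with $C'$ large. □

### 2.4 Inner Functions That Supply Curvature

The building block is a triangular wave with rounded corners. For $K\ge8$, define $T$ by $T(a+2)=-T(a)$ and

$$T(a)=\begin{cases}a,&|a|\le1-1/K,\\ 1-\frac1{2K}-\frac K2(a-1)^2,&|a-1|\le1/K.\end{cases}$$

Then $|T|\le1$, $|T'|\le1$, and $T'$ has Lipschitz constant $K$.

**Lemma 2.3** *For all real $a,b$ and $|\varepsilon|\le1/4$, with $\delta=|b-a|$,*

$$(T(b)-T(a))^2-\frac{T(a)+\varepsilon}{K}R_T(a,b)\ge\frac1{16}\min\Big(\delta^2,\frac\delta K\Big)-\frac{14}K\min(\delta^2,\delta).$$

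**Proof.** Since $|R_T|\le2\delta$, the left side is at least $-5\delta/(2K)$. If $\delta\ge1/4$, the right side is smaller than this. If $[a,b]$ meets no rounded interval, the left side equals $\delta^2$.

In the remaining case $\delta<1/4$, and by symmetry we may assume that $[a,b]$ meets the rounded interval about $1$. Then $T$ is concave on $[a,b]$ and $T(a)+\varepsilon\ge1/4$. The left side is thus at least

$$(T(b)-T(a))^2+|R_T(a,b)|/(4K).$$

This suffices if $|T(b)-T(a)|\ge\delta/4$. If not, and $|T'(a)|\ge1/2$, then $|R_T|\ge\delta/4$, which also suffices. Finally, if $|T'(a)|<1/2$, then $T''=-K$ within distance $1/(2K)$ of $a$. Therefore

$$|R_T|\ge\int_0^\delta\min(Ks,\tfrac12)\,ds\ge\tfrac\delta2\min(K\delta,\tfrac12),$$

and the inequality follows. □

We now superpose waves of geometrically decreasing lengths. The cyclic reuse of coordinates comes from the embedding theorem of Assouad (1983), and the use of ever faster oscillations is in the spirit of Nash (1954).

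**Lemma 2.4** *Let $0<\gamma<\alpha$, and let $d,L$ be positive integers with $L(\alpha-\gamma)>d(1-\alpha)$. There are $C^{1,\gamma}$ maps $H:R^d\to R$ and $w:R^d\to R^L$, and a bounded map $\lambda:R^d\to R^L$ that is Hölder continuous with exponent $\alpha-\gamma$, such that*

$$E(t,t')=R_H(t,t')-\lambda(t)^TR_w(t,t')$$

*satisfies $|t'-t|^{1+\alpha}\le E(t,t')\le C|t'-t|^{1+\alpha}$ whenever $|t'-t|\le1$.*

**Proof.** For a small $q>0$, put

$$\ell_j=q^j,\quad \kappa_j=\ell_j^{\alpha-1},\quad b_j=\ell_j^\gamma,\quad K=448\,q^{-d(1-\alpha)},\quad\eta=\frac1{2K}.$$

For $j\ge1$, let $i(j)\in\{1,\dots,d\}$ be congruent to $j$ modulo $d$, and let $T_j(t)=\ell_jT(t_{i(j)}/\ell_j)$. Let $e_j$ be the coordinate vector of $R^L$ whose index is congruent to $j$ modulo $L$. Put $A_{jk}=(2+\eta)\kappa_jb_k/b_j$ if $j\equiv k\pmod L$, and $A_{jk}=0$ otherwise. Define

$$w=\sum_jb_jT_je_j,\qquad\lambda=(2+\eta)\sum_j\frac{\kappa_j}{b_j}T_je_j,$$

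$$H=|t|^2+\sum_j\kappa_jT_j^2+\sum_{j<k}A_{jk}T_jT_k .$$

The regularity of $\lambda$ and $w'$ follows from (3). The terms of $H$ with largest index $k$ add up to $b_kT_k\Lambda_k$, where $|\Lambda_k|\le C$, $|\nabla\Lambda_k|\le C/\ell_k$, and $\nabla\Lambda_k$ has Lipschitz constant at most $C/\ell_k^2$. So (3) also applies to $\nabla H$, with $a=\gamma$.

Write $\Delta_j=T_j(t')-T_j(t)$ and $R_j=R_{T_j}(t,t')$. We have

$$R_{T_jT_k}=\Delta_j\Delta_k+T_j(t)R_k+T_k(t)R_j,\qquad \lambda(t)^TR_w=\sum_{j,k}A_{jk}T_j(t)R_k.$$

All the series converge absolutely, and the terms $T_j(t)R_k$ with $j<k$ cancel in $E$. What remains is

$$E=|t'-t|^2+\sum_j\kappa_j\big[\Delta_j^2-\eta(T_j(t)+\ell_j\varepsilon_j)R_j\big]+\sum_{j<k}A_{jk}\Delta_j\Delta_k,\tag{7}$$

where

$$\varepsilon_j=\frac1{\eta\kappa_j\ell_j}\sum_{k>j}(A_{kj}-A_{jk})T_k(t).$$

Since $0\le A_{jk}\le A_{kj}$ for $j<k$,

$$|\varepsilon_j|\le6K\sum_{i\ge1}q^{iL(\alpha-\gamma)}.$$

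By the hypothesis on $L$, this bound tends to zero with $q$. Moreover, for $j<k$,

$$A_{jk}|\Delta_j\Delta_k|\le\tfrac32q^{(k-j)(1-\alpha)/2}(\kappa_j\Delta_j^2+\kappa_k\Delta_k^2).$$

Fix $q$ so small that $|\varepsilon_j|\le1/4$, that $Kq^d\le1$, and that the last sum in (7) has absolute value at most $\frac12\sum_j\kappa_j\Delta_j^2$.

Let $\delta_j=|t'_{i(j)}-t_{i(j)}|$ and $\phi_j=\min(\delta_j^2,\ell_j\delta_j/K)$. Applying Lemma 2.3 to each term gives

$$E\ge|t'-t|^2+\frac1{32}\sum_j\kappa_j\phi_j-\frac7K\sum_j\kappa_j\min(\delta_j^2,\ell_j\delta_j).$$

Here $7\kappa_j/K=\kappa_{j-d}/64$. For $j>d$ we have $\min(\delta_j^2,\ell_j\delta_j)\le\phi_{j-d}$, because $Kq^d\le1$. The negative terms with $j\le d$ total at most $|t'-t|^2/64$. Hence $E\ge\frac1{64}\sum_j\kappa_j\phi_j$.

Suppose that $t'\ne t$, and let $i$ be a coordinate that maximizes $\delta=|t_i'-t_i|$. Take the least $j\ge1$ with $i(j)=i$ and $\ell_j\le\delta$. Then $\ell_j\ge q^d\delta$, so

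$$\kappa_j\phi_j=\ell_j^\alpha\delta/K\ge C^{-1}|t'-t|^{1+\alpha}.$$

Multiplying $H$ and $\lambda$ by a constant gives the lower estimate.

For the upper estimate, both $\Delta_j^2$ and $\ell_j|R_j|$ are at most $C|t'-t|\min(|t'-t|,\ell_j)$. Insert this in (7) and use (3). □

## 3 Case Studies

We first place the standard models and the known reductions within the assumptions of §2. We then describe the problem that gives the lower bound.

### 3.1 The Standard Composite Models

Fletcher (1982) treats $f=f_0+h\circ c$, with $h$ polyhedral, by the model

$$f_0(x)+\nabla f_0(x)^Ts+\tfrac12s^TBs+h(c(x)+c'(x)s).\tag{8}$$

This is (1) with $g=\nabla f_0(x)$ and $A=c'(x)$. The other nonsmooth methods examined by Dennis, Li and Tapia (1995) are those of Powell and Yuan; Zhang, Kim and Lasdon; Duff, Nocedal and Reid; and El Hallabi and Tapia. They use (8) with various convex $h$.

A finite convex function is locally Lipschitz. Therefore (8) satisfies Assumptions 2.2 through 2.4 when $f_0$ and $c$ are $C^{1,\beta}$ and $B$ is bounded.

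Uniform bounds on the model error also underlie later convergence theories. See the strict models of Apkarian, Noll and Ravanbod (2016) and Noll (2019), and the Taylor-like models of Drusvyatskiy, Ioffe and Lewis (2021).

### 3.2 Rockafellar's Reduction

The closest earlier result concerns twice differentiable pieces.

**Theorem 3.1 (Rockafellar (1982))** *A maximum of finitely many $C^2$ functions is locally the difference of a convex function and a convex quadratic function.*

Rockafellar proves this for compact families of pieces. Lipschitz gradients are enough, since adding a large multiple of $|x|^2$ then makes every piece convex. Taking $c(x)=x$ in (8) gives models of width $n$ and order $1$.

Maxima of compact families of $C^{1,\alpha}$ functions were studied by Daniilidis and Malick (2005), who characterize them by perturbed convexity inequalities. Functions that satisfy such inequalities need not be sums of a convex and a $C^1$ function; see Cannarsa and Sinestrari (2004), §2.1. That fact excludes the choice $c(x)=x$, but it does not restrict other inner maps. For $\alpha<1$, we know of no published bound on the width that is independent of $N$, and of no published lower bound that exceeds $n$.

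### 3.3 An $l_1$ Fitting Problem

Let $d=n-1$ and write $x=(\xi,t)\in R\times R^d$. Fix integers $m\ge1$ and $1\le I<J$.

Let $\Psi$ be the finite set of functions of $y\in R^d$ that are products of $m+1$ factors, each of the form $\cos y_k$ or $\sin y_k$. Number the pairs $(j,\psi)$ with $I\le j<J$ and $\psi\in\Psi$ by $l=1,\dots,N_0$.

For $Q\in\{10,10^2,10^3,\dots\}$, put

$$\rho_j=Q^{-j},\qquad a_j=\rho_j^{1+\alpha},\qquad t^Q=(4\rho_I,0,\dots,0),$$

where the dependence of $\rho_j$ and $a_j$ on $Q$ is suppressed. Let $\chi$ be a smooth function supported in $(-1,1)^d$ and equal to $1$ on $[0,1/2]^d$. If $l$ is the number of $(j,\psi)$, define

$$\zeta_l(t)=\sum_Q\chi\Big(\frac{t-t^Q}{\rho_I}\Big)\,a_j\,\big(5l+\psi(t/\rho_j)\big).$$

The objective is

$$f(\xi,t)=|\xi|+\sum_{l=1}^{N_0}2^l\,|\xi-\zeta_l(t)|.\tag{9}$$

We will test its models at the points $(0,t)$ with $t$ in the finite set

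$$\mathcal T_Q=\Big\{t^Q+\sum_{j=I}^{J-1}\rho_ju_j:\ u_j\in(Q^{-1}\mathbb Z^d)\cap[0,\tfrac14]^d\Big\}.$$

We call the $u_j$ the digits of $t$. The digits after position $j$ contribute a vector in $[0,\rho_{j+1}/2]^d$. So if the digits of $t$ and $t'$ first differ at position $j$, then

$$\rho_j/(2Q)\le\|t-t'\|_\infty\le\rho_j/2.\tag{10}$$

In particular, $\mathcal T_Q$ has at least $(Q/4)^{d(J-I)}$ points.

The next lemma shows that second differences of $f$ in $\xi$ recover each $\psi(t/\rho_j)$.

**Lemma 3.2** *The function (9) satisfies Assumption 2.1. Let $Q>5N_0+3$ and $t\in\mathcal T_Q$. Then the slope of $f(\cdot,t)$ jumps by $2$ at $\xi=0$. If $l$ is the number of $(j,\psi)$ and $s_{lk}=(5l-1+2k)a_j$ for $k=0,1,2$, then*

$$f(s_{l0},t)-2f(s_{l1},t)+f(s_{l2},t)=2^{l+1}a_j\big(1+\psi(t/\rho_j)\big).\tag{11}$$

**Proof.** Each term of $\zeta_l$ has gradient bounded by $C\rho_j^\alpha$ and Hessian bounded by $C\rho_j^{\alpha-1}$, with $C$ independent of $Q$. Thus the series converges in $C^1$, and the gradients of its terms have a common Hölder constant. The supports of the terms are disjoint and miss the origin. Hence $\zeta_l$ is $C^{1,\alpha}$, with $\zeta_l(0)=0$ and $\nabla\zeta_l(0)=0$.

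The function $f$ is the maximum of the signed sums of its residuals. At the origin these vanish and have the distinct gradients $(\sum_{l=0}^{N_0}\pm2^l,0)$.

For $t\in\mathcal T_Q$ we have $\zeta_l(t)=a_j(5l+\psi(t/\rho_j))\in[s_{l0},s_{l1}]$. This number is positive, so only $|\xi|$ contributes to the jump at $0$. By the choice of $Q$, no kink of $f(\cdot,t)$ other than $\zeta_l(t)$ lies in $[s_{l0},s_{l2}]$. The second difference is therefore $2^{l+1}(\zeta_l(t)-s_{l0})$. □

Every sufficiently large subset of $\mathcal T_Q$ contains $m+2$ points on which these recovered values admit no approximate linear relation.

**Lemma 3.3** *Let $S\subset\mathcal T_Q$ have more than $(m+1)^{J-I}$ points. There are an index $j$ with $I\le j<J$ and points $t^1,\dots,t^{m+2}\in S$, at mutual distances at most $\sqrt d\,\rho_j$, with the following property. Whenever $\max_i|\mu_i|=1$, some $\psi\in\Psi$ satisfies*

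$$\Big|\sum_i\mu_i\psi(t^i/\rho_j)\Big|\ge(8Q)^{-(m+1)}.$$

**Proof.** If each initial string of digits had at most $m+1$ continuations by one digit within $S$, then $S$ would have at most $(m+1)^{J-I}$ points. So there are $m+2$ points whose digits agree before some position $j$ and are distinct at $j$. They satisfy (10).

Put $y^i=t^i/\rho_j$, and number the points so that $|\mu_1|=1$. For each $i\ge2$, choose a coordinate $k(i)$ in which $y^i$ and $y^1$ differ by an amount between $1/(2Q)$ and $1/2$. The function

$$P(y)=\prod_{i=2}^{m+2}\sin\big(y_{k(i)}-y^i_{k(i)}\big)$$

vanishes at $y^2,\dots,y^{m+2}$, and $|P(y^1)|\ge(4Q)^{-(m+1)}$. Thus $|\sum_i\mu_iP(y^i)|\ge(4Q)^{-(m+1)}$. By the addition formula, $P$ is a combination of $2^{m+1}$ members of $\Psi$ with coefficients of absolute value at most $1$. One of them has the required property. □

## 4 Analysis of the Model Width

For $0\le\gamma<\alpha$, put

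$$m_\gamma=1+\frac{(n-1)(1-\gamma)}{\alpha-\gamma}.$$

In particular, $m_0=1+(n-1)/\alpha$.

We begin with the lower bound. When $m$ is small, a volume count forces many test points to have nearly the same subgradient for a sum of translates of $h$. Each translate is then nearly affine on those points. Since any $m+2$ points of $R^m$ are affinely dependent, this produces a relation of the kind excluded by Lemma 3.3.

**Theorem 4.1** *Let $n\ge2$, $0\le\gamma<\alpha<1$, $\beta>0$ and $m<m_\gamma$. There is an objective of the form (9), satisfying Assumption 2.1, with the following property. If $\gamma=0$, it has no models of width $m$ and order $\beta$. If $\gamma>0$, it has no such models in which $c$ is of class $C^{1,\gamma}$.*

**Proof.** We may assume that $\beta\le1$. Since $n<m_\gamma$ and unused inner functions can be added, we may also assume that $m\ge n$. Put $d=n-1$ and

$$\omega=d-\alpha d-(\alpha-\gamma)(m-1-d)=(\alpha-\gamma)(m_\gamma-m)>0.$$

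Choose integers $I<J$ such that

$$I\beta\ge m+2,\qquad\omega J\ge dI+(2m-1)(m+2)+1,\tag{12}$$

and let $f$ be given by (9). Suppose that models as in the statement exist. Let $Q$ be large, and put

$$\sigma=Q^{-(m+2)},\qquad r=\rho_J.$$

The constants below may depend on $f$ and on the models, but not on $Q$.

*Step 1: second differences of $h$.* Let $z(t)=c(0,t)$, and let $e(t)\in R^m$ be the first column of the matrix $A$ used at $(0,t)$. Apply Assumption 2.4 to steps along the $\xi$-axis. Since $B$ is bounded, for small $t$ and small real $s$ we have

$$|f(s,t)-h(z(t)+se(t))-L_t(s)|\le C|s|^{1+\beta},\tag{13}$$

where $L_t$ is affine.

The vectors $e(t)$ are bounded, so $C\sigma^{-m}$ balls of radius $\sigma$ cover them. Hence there are a vector $e$ and a set $\mathcal T'\subset\mathcal T_Q$ such that $|e(t)-e|\le\sigma$ on $\mathcal T'$ and

$$\#\mathcal T'\ge C^{-1}\sigma^mQ^{d(J-I)}.\tag{14}$$

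Define the convex functions

$$h_{lk}(z)=h(z+s_{lk}e),\qquad\bar h=h+\sum_{l=1}^{N_0}\sum_{k=0}^2h_{lk}.$$

Near $c(0)$ they have Lipschitz constants independent of $Q$.

Let $l$ be the number of $(j,\psi)$. Then $s_{lk}\le Ca_j$, and $a_j^\beta\le\sigma$ by (12). From (11) and (13) we obtain, for $t\in\mathcal T'$,

$$\big|(h_{l0}-2h_{l1}+h_{l2})(z(t))-2^{l+1}a_j(1+\psi(t/\rho_j))\big|\le C\sigma a_j.\tag{15}$$

*Step 2: a common approximate subgradient.* Let $t\in\mathcal T'$. By (13) and Lemma 3.2, the slope of $s\mapsto h(z(t)+se(t))$ jumps by $2$ at $s=0$. Since $e(t)$ is bounded, $\partial h(z(t))$ contains a segment of length at least $1/C$. The set $\partial\bar h(z(t))$ contains a translate of that segment.

If $\gamma=0$, let $\mathcal E_t$ be the ball of radius $\sigma r^\alpha$ about $0$ in $R^m$. If $\gamma>0$, let $\mathcal E_t$ be the centered ellipsoid with semiaxes $\sigma r^\alpha$ in a $d$-dimensional subspace containing the range of $z'(t)$, and semiaxes $\sigma r^{\alpha-\gamma}$ in the orthogonal complement. In both cases, if $p\in\mathcal E_t$ and $|t'-t|\le\sqrt d\,\rho_j$ with $I\le j<J$, then

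$$|p^T(z(t')-z(t))|\le C\sigma(r^\alpha\rho_j+r^{\alpha-\gamma}\rho_j^{1+\gamma})\le C\sigma a_j.\tag{16}$$

For $\gamma=0$ this uses only the Lipschitz continuity of $c$.

Consider the sets $Z_t=\partial\bar h(z(t))+\mathcal E_t$. The volume of $Z_t$ is at least the length of the segment times the $(m-1)$-dimensional volume of the projection of $\mathcal E_t$ along it. That projection has volume at least a constant times the product of the $m-1$ smallest semiaxes. Thus

$$\mathrm{vol}\,Z_t\ge C^{-1}\sigma^{m-1}r^{\alpha d+(\alpha-\gamma)(m-1-d)}.$$

All the $Z_t$ lie in a ball independent of $Q$. By (14) and (12), some vector $p^*$ therefore belongs to $Z_t$ for every $t$ in a set $S\subset\mathcal T'$ with

$$\#S\ge C^{-1}Q^{\omega J-dI-(2m-1)(m+2)}\ge Q/C.$$

*Step 3: an affine relation.* For large $Q$, Lemma 3.3 applies to $S$. Let $j$ and $t^1,\dots,t^{m+2}$ be as in that lemma, and put $z^i=z(t^i)$. Choose $p^i\in\partial\bar h(z^i)$ with $p^*-p^i\in\mathcal E_{t^i}$. Applying (16) at $t^i$ and at $t^1$ gives

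$$(p^i-p^1)^T(z^i-z^1)\le C\sigma a_j.$$

By the sum rule, $p^i$ is a sum of subgradients at $z^i$ of the summands of $\bar h$. Denote the subgradient of $h_{lk}$ by $p^i_{lk}$. By monotonicity, every summand contributes a nonnegative amount to the left side above. Therefore

$$0\le h_{lk}(z^i)-h_{lk}(z^1)-(p^1_{lk})^T(z^i-z^1)\le(p^i_{lk}-p^1_{lk})^T(z^i-z^1)\le C\sigma a_j.\tag{17}$$

The $m+2$ points $z^i\in R^m$ are affinely dependent. Choose $\mu_i$ with

$$\sum_i\mu_i=0,\qquad\sum_i\mu_iz^i=0,\qquad\max_i|\mu_i|=1.$$

Then (17) gives $|\sum_i\mu_ih_{lk}(z^i)|\le C\sigma a_j$ for all $l$ and $k$. Combining this with (15), we find that every $\psi\in\Psi$ satisfies

$$\Big|\sum_i\mu_i\psi(t^i/\rho_j)\Big|\le C\sigma=CQ^{-(m+2)}.$$

For large $Q$ this contradicts Lemma 3.3. □

The origin is a global minimizer of (9) with zero residual. The obstruction is thus present in every neighborhood of a solution.

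We now show that the threshold cannot be raised. In the following theorem the model has order $\alpha$ although $f_0$ and $c$ are only asserted to be $C^{1,\gamma}$. Their linearization errors cancel to the required order.

**Theorem 4.2** *Let $n\ge2$, $0\le\gamma<\alpha<1$ and $m>m_\gamma$. Under Assumption 2.1, we can write $f=f_0+h\circ c$ near $0$, where $h:R^m\to R$ is convex and $f_0,c$ are $C^{1,\gamma}$ (or $C^1$ if $\gamma=0$). The model (8) with $B=0$ for this representation satisfies Assumptions 2.2 through 2.4 with $\beta=\alpha$.*

**Proof.** Since $m_\gamma$ is continuous in $\gamma$, we may assume that $\gamma>0$. Put $d=n-1$ and $L=m-n$. The inequality $m>m_\gamma$ is equivalent to $L(\alpha-\gamma)>d(1-\alpha)$.

Take $V,u,v,C_*$ from Lemma 2.2. Shrink $V$ so that its diameter is at most $1$ and the Hölder bounds are uniform on it. Take $H,w,\lambda$ from Lemma 2.4, and multiply $H$ and $\lambda$ by $C_*+1$. Writing $t_x$ for the last $d$ coordinates of $x$, define

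$$c(x)=(x,w(t_x)),\qquad f_0(x)=-u(x)-H(t_x),\qquad\Phi=f-f_0.$$

For $y\in V$, define the bounded vectors

$$p_y=\Big(v(y)+\big(0,\nabla H(t_y)-w'(t_y)^T\lambda(t_y)\big),\ \lambda(t_y)\Big)\in R^n\times R^L.$$

The quantity $G(y,x)=\Phi(x)-\Phi(y)-p_y^T(c(x)-c(y))$ satisfies

$$G(y,x)=(f+u)(x)-(f+u)(y)-v(y)^T(x-y)+E(t_y,t_x)\ge|t_x-t_y|^{1+\alpha}.\tag{18}$$

Let

$$h(z)=\sup_{y\in V}\{\Phi(y)+p_y^T(z-c(y))\}.$$

This function is convex and Lipschitz on $R^m$. Since $G\ge0$ and $G(x,x)=0$, we have $h(c(x))=\Phi(x)$ on $V$. This proves the representation, and Assumptions 2.2 and 2.3 hold.

It remains to estimate the error. Let $x$ and $x'=x+s$ lie in $V$, and write $t=t_x$ and $t'=t_{x'}$. Then

$$c(x)+c'(x)s=c(x')-(0,R_w(t,t')),$$

$$f_0(x)+\nabla f_0(x)^Ts=f_0(x')+R_u(x,x')+R_H(t,t').$$

Substitution in (8) gives

$$M(x)(s)-f(x')=R_u(x,x')+E(t,t')+\sup_{y\in V}\big\{(\lambda(t)-\lambda(t_y))^TR_w(t,t')-G(y,x')\big\}.$$

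The first two terms are $O(|s|^{1+\alpha})$. The choice $y=x'$ shows that the supremum is at least $-C|s|^{\alpha-\gamma}|s|^{1+\gamma}$. By (18), with $b=|t_y-t'|$, it is at most

$$\sup_{b\ge0}\big\{C(|s|+b)^{\alpha-\gamma}|s|^{1+\gamma}-b^{1+\alpha}\big\}.$$

By homogeneity this is a constant times $|s|^{1+\alpha}$. The constant is finite because $\alpha-\gamma<1+\alpha$. □

The two theorems can be combined as follows.

**Corollary 4.3** *Let $n\ge2$ and $0<\beta\le\alpha<1$. Let $m^*$ be the least $m$ such that every objective satisfying Assumption 2.1 has models of width $m$ and order $\beta$.*

1. *If $(n-1)/\alpha$ is not an integer, then $m^*=\lfloor(n-1)/\alpha\rfloor+2$.*
2. *If $(n-1)/\alpha$ is an integer, then $m^*$ is $(n-1)/\alpha+1$ or $(n-1)/\alpha+2$.*
3. *If $c$ is required to be $C^{1,\alpha}$, no fixed width serves all these objectives.*

**Proof.** The first two statements are Theorems 4.1 and 4.2 with $\gamma=0$. For the third, given $m$, choose $\gamma\in(0,\alpha)$ so close to $\alpha$ that $m<m_\gamma$, and apply Theorem 4.1. □

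For example, in two variables with $\alpha=2/5$, four inner functions suffice for any number of pieces and three do not. For $(n-1)/n<\alpha<1$ the answer is $n+1$. Thus the width $n$ supplied by Theorem 3.1 is lost for every exponent below $1$.

## 5 Conclusions

We have studied composite TR models with Lipschitz inner maps, bounded parameters and a uniform order of accuracy $\beta\in(0,\alpha]$. For finite maxima of $C^{1,\alpha}$ functions with distinct active gradients, the local threshold for their width is $1+(n-1)/\alpha$. Above it, any number of pieces can be absorbed without lowering the order of the model. Below it, a single $l_1$ problem defeats every choice of outer function, inner map and parameters.

The results have several limits. We have not decided the case $m=m_\gamma$. The number of residuals in the lower bound depends on $\beta$, so the proof does not cover models whose error is only $o(|s|)$. The upper bound uses distinct active gradients, and we do not know whether the same threshold holds without them. Finally, the outer function in Theorem 4.2 is defined by an infinite supremum. That theorem shows the lower bound to be sharp, but it makes no claim about the cost of solving the resulting TR subproblem.
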